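# Kernel-Smoothed Scores beyond the Gaussian Approximation: Sharp Rates and Critical Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model driven by the exact empirical score returns its training points. Gabriel, Ged, Han Veiga and Schertzer studied the effect of convolving this score with a Gaussian of variance $h$. For $N$ samples on a $k$-dimensional subspace, they replaced the empirical score by its central limit approximation and bounded the Kullback–Leibler (KL) error at stopping time $t$ by $h^2/t+\log(1/t)/(Nh^{k/2})$. We analyze the actual sampler, without this approximation. For sub-Gaussian densities with Lipschitz score we prove the bound $h^2+1/(Nh^{k/2})+1/(Nt)$, up to logarithms. The resulting rate $N^{-4/(k+4)}+1/(Nt)$ is sharp up to logarithms. The critical sample size in KL is therefore about $1/t$ in every dimension, whereas the earlier bound required more than $t^{-k/4}$ samples. In Hellinger distance it is exponentially smaller: for a range of polynomial bandwidths, the sampler is consistent if and only if $N\gg(\log 1/t)^{k/2}$. At this threshold the generated law converges to the image of the target under an explicit flow toward its modes.

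## 1 Introduction

A denoising diffusion turns samples $x_1,\dots,x_N$ from an unknown law $p_*$ into a sampler. It estimates the score of the noised data and runs the noising process backward, down to a small time $t$. When the data lie on a set of dimension $k$, the output spreads a distance of order $\sqrt t$ away from that set, so $t$ should be very small. But once $\sqrt t$ falls below the spacing $N^{-1/k}$ of the data, the empirical score points to the nearest training point and the model memorizes.

Gabriel et al. [1] model the regularization provided by a neural network as a convolution of the empirical score with a Gaussian of variance $h$. Their main theorem [1, Theorem 4] compares the generated law $\tilde q^N_t$ with the noised target $p_t$:

$$
\mathbb E\,D_{\rm KL}(p_t\|\tilde q_t^N)\le O\Big(\frac{h^2}{t}+\frac{\log(1/t)}{Nh^{k/2}}\Big)+\kappa_T, \tag{1}
$$

where $\kappa_T$ is the initialization error. Taking $h=t^\beta$ with $\beta>1/2$ lowers the critical sample size from $t^{-k/2}$ to $t^{-\beta k/2}$.

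The bound (1) is derived for a Gaussian approximation of the empirical score. That approximation presupposes many samples in each ball of radius $\sqrt t$, that is, $N\gg t^{-k/2}$. It therefore leaves open the regime in which smoothing is needed: *how many samples does the mollified score really require to generalize at time $t$?*

### 1.1 Our contributions

**Variance without a CLT.** We bound the mean and variance of the mollified score and of its Jacobian at all small times, including the nearest-neighbor regime (Theorem 1).

**An improved KL bound.** For the actual sampler, we replace $h^2/t$ in (1) by $h^2+1/(Nt)$, up to logarithms (Theorem 2).

**Matching lower bounds.** No bandwidth improves on the rate $N^{-4/(k+4)}+1/(Nt)$. The critical sample size in KL is $1/t$ up to logarithms (Theorem 3).

**The exact Hellinger threshold.** Consistency in Hellinger distance holds exactly when $N^{-2/k}\log(1/t)\to0$. We also identify the limit law when this quantity converges to a positive constant (Theorem 4).

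## 2 Related works

**Smoothed scores.** The estimator studied here is due to Scarvelis et al. [2] and Gabriel et al. [1], and [1] is the closest work to ours. Chen [3] analyzes score smoothing in a one-dimensional model. Farghly et al. [4] prove that it adapts to curved manifolds. They study the density whose score is the smoothed score, as a proxy for the output, whereas we compare the law of the reverse SDE with the target. Other smoothing schemes are proposed in [5, 6].

**Statistical rates.** Diffusion models reach nearly minimax rates with neural scores [7], truncated or regularized kernel scores [8, 9], and Sobolev-constrained scores [10]. Lyu et al. [11] add a final update to the empirical diffusion and obtain Wasserstein rates on manifolds. The rate $N^{-4/(k+4)}$ is the classical one for twice differentiable densities, and [8] attains its total variation counterpart by stopping at $t=N^{-2/(k+4)}$. Our subject is what the mollified score does at smaller times. At times above $h$ we use the split into dense and sparse regions from [8, 9].

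**Stability and small-time dynamics.** Sampling error is usually bounded through Girsanov's theorem [12, 13]. Khelifa et al. [14] sharpen that bound by keeping only the gradient part of the score error, but here the error is already a gradient. We instead control densities through the divergence of the drift, an idea familiar from probability flow ODEs [15]. Permenter and Yuan [16] interpret denoising as descent on a squared distance function. Kim [17] proves convergence to modes for a different modification of the score.

## 3 Mathematical Background

**Forward and backward diffusions.** Let $\mathcal G_u$ be the density of $\mathcal N(0,u\,\mathrm{Id})$, and let $x_1,\dots,x_N$ be i.i.d. with law $p_*$ on $\mathbb R^d$. The forward process is $X_u=X_0+B_u$, with $X_0\sim p_*$ and $B$ a Brownian motion. Set

$$
p_u=\mathcal G_u\star p_*,\qquad p_u^N=\frac1N\sum_i\mathcal G_u(\cdot-x_i),\qquad s_u=\nabla\log p_u,\qquad s_u^N=\nabla\log p_u^N .
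$$

Tweedie's formula reads $s_u(x)=(m_u(x)-x)/u$, where $m_u(x)=\mathbb E[X_0\mid X_u=x]$. Likewise $s^N_u(x)=(m_u^N(x)-x)/u$, where $m_u^N(x)$ is a convex combination of the $x_i$.

**Mollified score.** Let $\tilde s_u^N=\mathcal G_h\star s_u^N$ and $\tilde m_u^N=\mathcal G_h\star m_u^N$, so that $\tilde s_u^N(x)=(\tilde m_u^N(x)-x)/u$. The sampler is

$$
d\tilde Y_v=\tilde s^N_{T-v}(\tilde Y_v)\,dv+d\bar B_v,\qquad \tilde Y_0\sim\mathcal N(0,T\,\mathrm{Id}), \tag{2}
$$

and $\tilde q_t^N$ is the law of $\tilde Y_{T-t}$ given the data. By convexity,

$$\kappa_T:=D_{\rm KL}(p_T\|\mathcal G_T)\le \mathbb E|X_0|^2/(2T).$$

The Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\frac12\|p-q\|_1\le H\le D_{\rm KL}^{1/2}$.

**Low-dimensional data.** The following two assumptions are in force throughout.

**Assumption 1.** The law $p_*$ is supported on a $k$-dimensional linear subspace $\mathcal M\subset\mathbb R^d$.

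**Assumption 2.** Its density on $\mathcal M$ is $p_*=e^{-V}$, where $V\in C^2$, $\|\nabla^2V\|\le\Lambda$ and $\int e^{|x|^2/\Lambda}p_*\le\Lambda$.

The first is Assumption 1 of [1]. The second is stronger than the regularity stated there. Its Hessian bound plays the role of the uniform expansion $\nabla m_t=P_{\mathcal M}+O(t)$ used in the proofs of [1]. It allows, for example, any finite Gaussian mixture with a common covariance. We call this class $\mathcal P_\Lambda$.

As in [1, Proposition 1], the normal directions factor out. The component of (2) orthogonal to $\mathcal M$ has drift $-x/u$, is independent of the tangential component, and has law $\mathcal N(0,t\,\mathrm{Id}_{d-k})$ at time $T-t$. The law $p_t$ has the same factor. Hence the divergences between them equal those between their marginals on $\mathcal M$. **From now on we take $\mathcal M=\mathbb R^k$**, and no constant depends on $d$.

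**Conventions.** Put $\lambda=\log N$. Positive constants $c,C$ depend only on $(k,\Lambda)$, and $N\ge N_0(k,\Lambda)$. We write $A\lesssim B$ for $A\le C\lambda^CB$. Unless stated otherwise,

$$
N^{-2/k}\le h\le\lambda^{-4},\qquad 0<t\le h,\qquad 1\le T\le N. \tag{3}
$$

There is no lower bound on $t$.

## 4 The Mollified Score below the Nearest-Neighbor Scale

Two deterministic facts take the place of the central limit theorem and of Girsanov's theorem at small times.

Let $\delta_j(y)$ be the distance from $y$ to its $j$-th nearest sample, and let

$$f_u(y)=\log\sum_i e^{-|y-x_i|^2/2u},\qquad\text{so that}\qquad\tilde s_u^N=\nabla(\mathcal G_h\star f_u).$$

A superscript lists samples omitted from the sum. Define

$$D_i=f_u-f_u^{(i)},\qquad D_{ij}=f_u-f_u^{(i)}-f_u^{(j)}+f_u^{(ij)}.$$

**Proposition 1.** *For every dataset and every $u>0$, pointwise,*

$$
0\le f_u+\frac{\delta_1^2}{2u}\le\lambda,\qquad \max\{|s_u^N|^2,\ \nabla\!\cdot s_u^N\}\le\frac{\delta_1^2+2u\lambda}{u^2}. \tag{4}
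$$

*Moreover $D_i\ge0$, and*

$$
\sum_iD_i+\sum_{i\ne j}|D_{ij}|\le 9+\frac{2\delta_3^2}{u}. \tag{5}
$$

Thus three nearest neighbors control the total influence of all samples and all pairs, whether or not $p_u^N$ concentrates.

**Proposition 2.** *Let $b$ be a smooth vector field, and let $q_u$ be smooth positive probability densities solving*

$$-\partial_uq=\tfrac12\Delta q-\nabla\!\cdot(b_uq),\qquad u\in[t,t'].$$

*Let $g\in C_c^2(\mathbb R^k)$, let $a=g^2$, and put*

$$R_u=-\tfrac12\Delta a-2|\nabla g|^2+b_u\cdot\nabla a+\tfrac12a\,\nabla\!\cdot b_u .$$

*Then*

$$\|a-\sqrt{q_t}\|_2\le\|a-\sqrt{q_{t'}}\|_2+\int_t^{t'}\|R_u\|_2\,du.$$

This bound integrates the first power of the drift, while Girsanov's bound integrates its square. A smooth drift error of size $\epsilon/u$ contributes $\epsilon^2\log^2(1/t)$ to the squared distance here, and $\epsilon^2/t$ there.

## 5 Generative Diffusion with the Mollified Score: sharp rates

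### 5.1 Mean and variance without the CLT

Up to logarithms, the spacing of the data near $x$ is

$$r(x)=\Big(\frac{\lambda^2}{Np_*(x)}\Big)^{1/k}.$$

**Theorem 1.** *Let $r(x)\le1/\lambda$ and $0<u\le h$. For $|\alpha|\in\{1,2\}$, the variable $F=\partial^\alpha(\mathcal G_h\star\log p_u^N)(x)$ satisfies*

$$
|\mathbb EF|\lesssim1+\frac{r(x)^2}{u},\qquad \operatorname{Var}F\lesssim\Big(1+\frac{r(x)^2}u\Big)^2\frac1{Np_*(x)\,h^{k/2+|\alpha|}}.
$$

For $u\ge r(x)^2$, the score has variance $\lesssim1/(Np_*(x)h^{k/2+1})$. This gains a factor $u/h$ over [1, Theorem 3], and proves, up to logarithms, the order predicted by the spectral heuristic of [1]. Below that time, the bounds on the mean and standard deviation grow only by the factor $r(x)^2/u$, which Proposition 2 can integrate.

### 5.2 Error bounds and critical sample size

Our main result is the following.

**Theorem 2.** *Under (3), with $\ell=\log(N/t)$ and $L=1+\log(h/t)$,*

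$$
\big(\mathbb E\,D_{\rm KL}(p_t\|\tilde q_t^N)\big)^{1/2}\le\kappa_T^{1/2}+C\ell^{C}\Big(h^2+\frac1{Nh^{k/2}}+\frac1{Nt}\Big)^{1/2}, \tag{6}
$$

$$
\big(\mathbb E\,H^2(p_t,\tilde q_t^N)\big)^{1/2}\le\kappa_T^{1/2}+C\lambda^{C}\Big(h^2+\frac{L^{k/2}}{Nh^{k/2}}+\frac1{Nh}\Big)^{1/2}. \tag{7}
$$

The bias $h^2$ does not deteriorate as $t\to0$, so the bandwidth need not shrink with $t$. For $k\ge2$, the last term of (7) is absorbed by the middle one. The choice $T=N$, $h=N^{-2/(k+4)}$ then gives squared Hellinger error $N^{-4/(k+4)}$, up to logarithms, at every polynomially small $t\le h$.

**Theorem 3.**

*(i) For every $p_*\in\mathcal P_\Lambda$, every $h>0$, every $T\ge1$ and every $0<t\le\lambda^{-4}$,*

$$\mathbb E\,D_{\rm KL}(p_t\|\tilde q_t^N)\ge \frac{c}{Nt\lambda^2}.$$

*(ii) If $\Lambda\ge\Lambda_0(k)$, $T=N$ and $0<t\le cN^{-2/(k+4)}$, then*

$$
\frac c{\lambda^2}\Big(N^{-\frac4{k+4}}+\frac1{Nt}\Big)\le\inf_{h>0}\sup_{p_*\in\mathcal P_\Lambda}\mathbb E\,D_{\rm KL}(p_t\|\tilde q_t^N)\le C\ell^C\Big(N^{-\frac4{k+4}}+\frac1{Nt}\Big).
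$$

Hence $1/t$ samples are necessary and sufficient in KL, up to logarithms, whatever $k$ is. For comparison, optimizing (1) over $h$ gives $t^{-k/(k+4)}N^{-4/(k+4)}$ up to a logarithm, which is small only when $N\gg t^{-k/4}$.

- For $k\ge4$, our rate is smaller throughout that range, ignoring logarithms. For $k>4$, the critical sample size also drops, from $t^{-k/4}$ to $t^{-1}$.
- For $k\le3$, the bound (1) does not carry over from the Gaussian approximation to the actual sampler. With $h=t^{0.6}$ and $N\asymp t^{-0.95}$, its $O$-term tends to zero, while the true error diverges by (i).

### 5.3 The exact threshold in Hellinger distance

The term $1/(Nt)$ comes from a region of mass about $1/N$ outside the convex hull of the data. The sampler almost never reaches this region, and KL penalizes that heavily. The bulk of the law remains accurate down to much smaller times.

Let $\omega_k$ be the volume of the unit ball, and define

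$$U=\tfrac12\,\Gamma(1+2/k)\,(\omega_kp_*)^{-2/k}.$$

This function is $C^2$ and has compact sublevel sets. So $\dot y=-\nabla U(y)$ defines a flow $(\Phi_\tau)_{\tau\ge0}$.

**Theorem 4.** *Fix $p_*\in\mathcal P_\Lambda$ and $0<\gamma<2/(k+4)$. Let $T=N$, $h=N^{-\gamma}$, $0<t_N\le h$, and $\theta_N=N^{-2/k}\log(1/t_N)$.*

*(i) $\mathbb E\,H^2(p_{t_N},\tilde q^N_{t_N})\to0$ if and only if $\theta_N\to0$.*

*(ii) If $\theta_N\to\theta<\infty$, then $\tilde q_{t_N}^N$ converges weakly, in probability, to the law of $\Phi_\theta(X_0)$ with $X_0\sim p_*$.*

The critical sample size in Hellinger distance is thus exactly of order $(\log1/t)^{k/2}$. The limit in (ii) does not depend on the dataset. The first failure of the sampler is therefore a drift of mass toward the modes of $p_*$, and it involves no memorization of individual points.

## 6 Discussion

Below the nearest-neighbor scale, the mollified drift is essentially $-1/u$ times the gradient of half the smoothed squared distance to the data. After smoothing, that gradient is of order $N^{-2/k}$. Its cumulative effect is of order $N^{-2/k}\log(1/t)$, which explains why the sampler tolerates stretched-exponentially small stopping times.

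The proof of Theorem 3(i) uses only that the denoiser takes values in the convex hull of the data. Removing the term $1/(Nt)$ from a sampler of the form (2) therefore requires a denoiser that extrapolates.

**Limitations.**

1. Like [1, Theorem 4], our results concern linear subspaces and continuous-time sampling.
2. The logarithmic factors in Theorem 2 are not optimized. The one multiplying $1/(Nh^{k/2})$ is larger than in (1).
3. The upper bounds require $h\le(\log N)^{-4}$, and Theorem 4 covers only the stated bandwidths.

# Appendix

## A Proofs

### A.1 Consequences of the assumptions

Write $\zeta=\zeta_u(x)=1+|x|/\sqrt{1+u}$.

**Lemma 1.**

*(a) $|\nabla V(x)|\le C(1+|x|)$, and $ce^{-C\zeta^2}\le(1+u)^{k/2}p_u(x)\le Ce^{-c\zeta^2}$ for $u\ge0$.*

*(b) For $u>0$,*
$$\mathbb E[|X_0-x|^2\mid X_u=x]\le Cu\zeta^2,\qquad|s_u|\le \frac{C\zeta}{\sqrt{1+u}},\qquad|\nabla^2s_u|\le \frac{C\zeta^3}{\sqrt u}.$$

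*(c) If $u\ge0$, $0\le v\le\lambda^{-4}$ and $|x|\le2\lambda\sqrt{1+u}$, then $c\,p_u(x)\le p_{u+v}(x)\le Cp_u(x)$.*

*(d) $H(p_u,p_*)\le Cu$.*

*Proof.* (a) Integrating $p_*(x+z)\ge p_*(x)e^{-\nabla V(x)\cdot z-\Lambda|z|^2/2}$ over $z$ gives $p_*(x)e^{|\nabla V(x)|^2/2\Lambda}\le C$. By the tail assumption, $p_*(x_0)\ge c$ at some point with $|x_0|\le C$. Hence $|\nabla V(x_0)|\le C$. The Hessian bound now gives $|\nabla V(x)|\le C(1+|x|)$ and $p_*(x)\ge ce^{-C|x|^2}$.

On half of the ball $B(x,1)$ we have $p_*\ge e^{-\Lambda/2}p_*(x)$. So $p_*(x)\le C\int_{B(x,1)}p_*\le Ce^{-c|x|^2}$. Convolving the two Gaussian bounds with $\mathcal G_u$ proves (a).

(b) Let $\langle\cdot\rangle$ denote expectation given $X_u=x$, and let $Z=(x-X_0)/\sqrt u$. By (a), for small $c$,

$$\langle e^{c|X_0|^2+|Z|^2/4}\rangle\le \frac{C(1+u)^{-k/2}}{p_u(x)}\le e^{C\zeta^2}.$$

Markov's inequality then gives $\langle(|X_0|+|Z|)^j\rangle\le C_j\zeta^j$ for each $j$. The first two claims follow, since $s_u=-\langle\nabla V\rangle=-\langle Z\rangle/\sqrt u$. We also have

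$$\frac{\nabla^2p_u}{p_u}=\langle\nabla V^{\otimes2}-\nabla^2V\rangle,\qquad\frac{\nabla^3p_u}{p_u}=-\frac{\langle(\nabla V^{\otimes2}-\nabla^2V)\otimes Z\rangle}{\sqrt u},$$

which gives the third claim for $u\le1$. For $u\ge1$, use that $\nabla^2s_u$ is $u^{-3}$ times the third central conditional moment of $X_0$.

(c) By (a) and (b),
$$|\log p_u(x+\sqrt v\xi)-\log p_u(x)|\le C\sqrt v|\xi|(\lambda+\sqrt v|\xi|).$$
Exponentiate and average over a standard Gaussian $\xi$.

(d) By Jensen's inequality,
$$\|\partial_u\sqrt{p_u}\|_2^2=\frac1{16}\int\frac{(\Delta p_u)^2}{p_u}\le\frac1{16}\int\frac{(\Delta p_*)^2}{p_*}\le C.\qquad\square$$

Call a quantity *negligible* if it is at most $Ce^{-c\lambda^2}$. It remains negligible after multiplication by a fixed power of $N$.

Let $M=\max_i|x_i|$. By Assumption 2, $\mathbb P(M>\lambda)$ is negligible and $\mathbb EM^j\le C_j\lambda^j$. Also $\delta_3(y)\le|y|+M$. We use these bounds, with Cauchy–Schwarz, to discard events of negligible probability. Finally, (3) implies that

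$$
\int_{|z|>1/\lambda}(1+|z|^2)\,|\partial^\alpha\mathcal G_h(z)|\,dz\quad\text{is negligible for }|\alpha|\le2. \tag{8}
$$

**Lemma 2.** *Suppose $r(x)\le\rho\le1/\lambda$. Then $|x|\le C\sqrt\lambda$. There is an event $\Omega(x,\rho)$, whose complement has negligible probability, on which $M\le\lambda$ and every ball $B(y,\rho)$ with $|y-x|\le2/\lambda$ contains at least $cNp_*(x)\rho^k\ge c\lambda^2$ samples.*

*Proof.* Since $p_*(x)\ge1/N$, Lemma 1(a) gives $|x|\le C\sqrt\lambda$, and $p_*\ge cp_*(x)$ on $B(x,3/\lambda)$. Since $\rho\ge r(x)\ge c/N$, the ball $B(x,2/\lambda)$ has a $\rho/2$-net with at most $CN^k$ points. Apply Chernoff's bound to the ball of radius $\rho/2$ around each net point, and take a union bound. $\square$

### A.2 Proof of Proposition 1

The bounds on $f_u$ are immediate. Let $w_i=e^{-|y-x_i|^2/2u-f_u(y)}$, so that $\sum_iw_i=1$. Then

$$\sum_iw_i\frac{|y-x_i|^2}{2u}=-\sum_iw_i\log w_i-f_u\le\lambda+\frac{\delta_1^2}{2u}.$$

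Both $|s_u^N|^2$ and $\nabla\cdot s_u^N$ are at most $u^{-2}\sum_iw_i|y-x_i|^2$. This proves (4).

For (5), order the weights as $w_1\ge w_2\ge\cdots$. We have

$$D_i=-\log(1-w_i),\qquad|D_{ij}|=\log\Big(1+\frac{w_iw_j}{1-w_i-w_j}\Big).$$

Thus $D_1\le\log(1+w_1/w_2)$ and $|D_{12}|\le\log(1+w_2/w_3)$. Each of these is at most $1+\delta_3^2/2u$. For $i\ge2$ we have $w_i\le1/2$, so $D_i\le2w_i$.

Now let $i<j$ with $j\ge3$. Some index in $\{1,2\}\setminus\{i\}$ has weight at least $w_j$, so $1-w_i-w_j\ge(1-w_i)/2$. Hence $|D_{ij}|\le2w_iw_j/(1-w_i)$, and these terms sum to at most $2$. The left side of (5) is therefore at most $3(3+\delta_3^2/2u)$. $\square$

### A.3 Proof of Proposition 2

The function $\sigma=\sqrt q$ satisfies

$$-\partial_u\sigma=\tfrac12\Delta\sigma+\frac{|\nabla\sigma|^2}{2\sigma}-b\cdot\nabla\sigma-\tfrac12\sigma\,\nabla\!\cdot b.$$

Expanding $|g\nabla\sigma-2\sigma\nabla g|^2\ge0$ gives

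$$\frac{a|\nabla\sigma|^2}{2\sigma}\ge\nabla a\cdot\nabla\sigma-2\sigma|\nabla g|^2.$$

Multiply the equation by $a$, use this inequality, and integrate by parts. We obtain $-\frac d{du}\int a\sigma\ge\int\sigma R_u$. Moreover, since $|\nabla a|^2=4a|\nabla g|^2$,

$$\int aR_u=\tfrac12\int|\nabla a|^2-2\int a|\nabla g|^2+\tfrac12\int\nabla\!\cdot(a^2b)=0.$$

Consequently $E(u)=\|a-\sigma_u\|_2^2=\|a\|_2^2+1-2\int a\sigma_u$ satisfies

$$-E'(u)\le2\int(a-\sigma_u)R_u\le2\sqrt{E(u)}\,\|R_u\|_2.$$

Integrate the resulting inequality for $\sqrt{E+\epsilon}$ and let $\epsilon\downarrow0$. $\square$

### A.4 Proof of Theorem 1

Write $r=r(x)$. We may replace $\log p_u^N$ by $f_u$, since they differ by a constant. As $r\ge c/N$, a negligible multiple of $(1+1/u)^j$ is at most $C(1+r^2/u)^j/N$ for $j=1,2$. Such terms are absorbed in the claimed bounds.

**Mean.** Substituting $x_i=y+z_i$ gives

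$$\mathbb Ef_u(y)=\int\log\Big(\sum_ie^{-|z_i|^2/2u}\Big)\prod_ip_*(y+z_i)\,dz.$$

By Lemma 1(a) we may differentiate twice under the integral. The functions $\sigma_\alpha=\partial^\alpha p_*/p_*$ are centered under $p_*$, and $|\sigma_\alpha(z)|\le C(1+|z|)^{|\alpha|}$. Against a factor $\sigma_\alpha(x_i)$, any term that does not depend on $x_i$ has zero expectation. Hence

$$\partial^\alpha\mathbb Ef_u(y)=\sum_i\mathbb E[D_i(y)\sigma_\alpha(x_i)]+\sum_{i\ne j}\mathbb E[D_{ij}(y)\sigma_{\alpha'}(x_i)\sigma_{\alpha''}(x_j)].$$

The second sum is present only when $|\alpha|=2$, with $\alpha=\alpha'+\alpha''$ and $|\alpha'|=|\alpha''|=1$. By (5),

$$|\partial^\alpha\mathbb Ef_u(y)|\le C\,\mathbb E\big[(1+M)^2(1+\delta_3(y)^2/u)\big].$$

By Lemma 2 this is $\lesssim1+r^2/u$ when $|y-x|\le1/\lambda$. For all $y$ it is $\lesssim1+(1+|y|^2)/u$. Convolving with $\mathcal G_h$ and using (8) proves the bound on $\mathbb EF$.

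**Variance.** The Efron–Stein inequality [18, Theorem 3.1] states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on $x_i$. With $J(y)=|\partial^\alpha\mathcal G_h(x-y)|$, it gives

$$\operatorname{Var}F\le\mathbb E\sum_i\Big(\int JD_i\Big)^2 .$$

Let $\rho=\max(r,\sqrt u)$ and $A=B(x,1/\lambda)$. For any region $A'$ we have $\sum_i(\int_{A'}JD_i)^2\le(\int_{A'}J\sum_iD_i)^2$. So by (5), (8) and Lemma 2, the region $A^c$ and the event $\Omega(x,\rho)^c$ contribute a negligible multiple of $(1+1/u)^2$.

On $\Omega(x,\rho)$ we have $\sum_iD_i\le C(1+r^2/u)$ on $A$. We claim that on this event, for every $i$,

$$\int_AD_i\lesssim\frac{1+r^2/u}{Np_*(x)}. \tag{9}$$

Recall that $D_i(y)=\log\big(1+e^{-|y-x_i|^2/2u-f_u^{(i)}(y)}\big)$.

- If $\sqrt u\ge r$, then $e^{f_u^{(i)}}\ge cNp_*(x)u^{k/2}$ on $A$. The inequality $\log(1+z)\le z$ gives $\int_AD_i\le C/(Np_*(x))$.
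- If $\sqrt u<r$, then $f_u^{(i)}\ge-r^2/2u$ on $A$. So $D_i\le1+r^2/2u$ where $|y-x_i|\le2r$, and $D_i\le e^{-3|y-x_i|^2/8u}$ elsewhere in $A$. Hence $\int_AD_i\le C(1+r^2/u)r^k$.

Both cases give (9). By Cauchy–Schwarz,

$$\sum_i\Big(\int_AJD_i\Big)^2\le\Big(\max_i\int_AD_i\Big)\int_AJ^2\sum_iD_i\lesssim\frac{(1+r^2/u)^2}{Np_*(x)}\|J\|_2^2 .$$

Since $\|J\|_2^2\le Ch^{-k/2-|\alpha|}$, the proof is complete. $\square$

### A.5 Proof of Theorem 2

Write $b_u=\tilde s_u^N$ and $q_u=\tilde q_u^N$. Let $q'_u$ be the corresponding law when (2) starts from $p_T$. By data processing,

$$H^2(q_t',q_t)\le D_{\rm KL}(q'_t\|q_t)\le\kappa_T. \tag{10}$$

Given the data, $b$ is smooth, and it is globally Lipschitz in space on compact subintervals of $(0,T]$. So $q$ and $q'$ are smooth and positive for $0<u<T$, are continuous up to $T$, and solve the equation of Proposition 2.

**Step 1: times above $h$.** Put $\mathcal E=h^2+1/(Nh^{k/2})+1/(Nh)$. We show that

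$$\mathbb E\int p_u|b_u-s_u|^2\lesssim\frac{\mathcal E}u,\qquad h\le u\le T. \tag{11}$$

Taylor's formula and Lemma 1(b) give $|\mathcal G_h\star s_u-s_u|\le Ch\zeta^3/\sqrt u$, which contributes at most $Ch^2/u$. By Jensen's inequality, the remaining error $\mathcal G_h\star(s_u^N-s_u)$ contributes at most a constant times $\int p_{u+h}\,\mathbb E|s_u^N-s_u|^2$. By (4) and Lemma 1(b),

$$|s_u^N-s_u|^2\le \frac{C(\lambda+\zeta^2)}u+\frac{2\delta_1^2}{u^2}. \tag{12}$$

Since $N^{-2}\le u\le N$, the integral outside $A_u=B(0,\lambda\sqrt{1+u})$ is negligible. Inside $A_u$ we have $p_{u+h}\le Cp_u$ by Lemma 1(c). Set $n(y)=Np_u(y)u^{k/2}$, and note that

$$\int_{A_u}\frac{p_u}{n}=\frac{|A_u|}{Nu^{k/2}}\lesssim\frac1{Nh^{k/2}}. \tag{13}$$

*Dense points: $n(y)\ge\lambda^2$.* By Chernoff's bound, $p_u^N(y)\ge p_u(y)/2$ outside an event of negligible probability. Moreover,

$$s_u^N(y)-s_u(y)=\frac1{Np_u^N(y)}\sum_i\mathcal G_u(y-x_i)\frac{x_i-m_u(y)}u .$$

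The summands are independent and centered. By Lemma 1(b), each has second moment at most $Cu^{-k/2-1}p_u(y)\zeta^2$. Therefore $\mathbb E|s_u^N-s_u|^2\le C\zeta^2/(nu)$, plus a negligible term. By (13), the dense points contribute $\lesssim\mathcal E/u$.

*Sparse points: $n(y)<\lambda^2$.* By (13), their $p_u$-mass in $A_u$ is $\lesssim\mathcal E$. This handles the first term of (12). It also handles the second when $u\ge\lambda^{-4}$, because then $\mathbb E\delta_1^2\lesssim u$ on $A_u$.

Suppose $u<\lambda^{-4}$. By Lemma 1(c), $p_u$ and $p_*$ are comparable on $A_u$, so sparse points satisfy $r^2\ge cu$. If $r>1/\lambda$, then $p_*\mathbb E\delta_1^2\lesssim1/N$. Otherwise Lemma 2 gives

$$p_*\mathbb E\delta_1^2\le Cp_*r^2=\frac{C\lambda^2r^{2-k}}N\lesssim\frac{1+u^{1-k/2}}N.$$

Since $|A_u|\lesssim1$, the second term of (12) contributes $\lesssim\mathcal E/u$. This proves (11).

The drifts $b_u$ and $s_u$ are locally Lipschitz with linear growth on $[h,T]$. Girsanov's theorem and data processing [12, 13] therefore give

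$$D_{\rm KL}(p_h\|q_h')\le\frac12\int_h^T\!\!\int p_u|b_u-s_u|^2.$$

As $\log(T/h)\le3\lambda$, we conclude that

$$\mathbb EH^2(p_h,q_h')\lesssim\mathcal E. \tag{14}$$

**Step 2: times below $h$.** Let $\epsilon=\lambda^2L^{k/2}/(Nh^{k/2})$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We apply Proposition 2 to $q'$ on $[t,h]$, with

$$g=\eta\big(\log(p_*/\epsilon)\big)\,p_*^{1/4}.$$

On the support of $g$ we have $r^2\le h/L$ and $|x|\le C\sqrt\lambda$. By Lemma 1(a),

$$\|g^2-\sqrt{p_*}\|_2^2\le\int_{\{p_*\le e\epsilon\}}p_*\lesssim\epsilon,\qquad|R_u|\lesssim\sqrt{p_*}\,\mathbf 1_{\{p_*\ge\epsilon\}}\,(1+|b_u|+|\nabla\!\cdot b_u|).$$

The support has volume $\lesssim1$, so Theorem 1 yields

$$\big(\mathbb E\|R_u\|_2^2\big)^{1/2}\lesssim\Big(1+\frac h{Lu}\Big)\Big(1+\frac1{Nh^{k/2+2}}\Big)^{1/2}.$$

The first factor has integral at most $2h$ over $[t,h]$. Combining Proposition 2, Minkowski's inequality, (14) and Lemma 1(d), we get

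$$\mathbb EH^2(p_t,q'_t)\lesssim h^2+\frac{L^{k/2}}{Nh^{k/2}}+\frac1{Nh}. \tag{15}$$

Together with (10), this proves (7).

**Step 3: lower bounds on the generated density.** Suppose $w>0$ is a classical solution of

$$-\partial_uw=\tfrac12\Delta w-\beta_u\cdot\nabla w-\nu_uw$$

on $[v,v')$, continuous up to $v'$, with $\beta$ Lipschitz in space and $\nu$ continuous. Let $dZ_u=-\beta_u(Z_u)\,du+dB_u$ with $Z_v=y$. By Itô's formula, $w_u(Z_u)e^{-\int_v^u\nu}$ is a nonnegative local martingale, hence a supermartingale. Thus

$$w_v(y)\ge\mathbb E_B\Big[w_{v'}(Z_{v'})\exp\Big(-\int_v^{v'}\nu_u(Z_u)\,du\Big)\Big]. \tag{16}$$

*A global bound.* The ratio $w_u=q_u/\mathcal G_u$ solves this equation with $w_T=1$ and

$$\beta_u=\frac{\tilde m^N_u}u,\qquad\nu_u(z)=\frac{\nabla\cdot\tilde m^N_u(z)}u-\frac{\tilde m^N_u(z)\cdot z}{u^2}.$$

We have $|\tilde m^N_u|\le M$. Since $u\nabla m_u^N$ is a weighted covariance of the samples, we also have $\nabla\cdot\tilde m_u^N\le M^2/u$. Hence

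$$\nu_u(z)\le\frac{M^2+M|z|}{u^2},\qquad\mathbb E_B|Z_u|\le|y|+M\log(u/v)+\sqrt{ku}.$$

Jensen's inequality in (16) gives $-\log w_v(y)\le(2M^2+M|y|)/v+2M\sqrt{k/v}$. Therefore

$$-\log q_v(y)\le \frac{C(1+M^2+|y|^2)}v,\qquad0<v\le1. \tag{17}$$

*A bound in the bulk.* Let $r=r(x)\le\ell^{-3}$, and work on $\Omega(x,r)$. For $z\in B(x,1/\lambda)$, Lemma 2 and (8) give

$$\int(\mathcal G_h+h|\Delta\mathcal G_h|)(z-y)\,\delta_1(y)^2\,dy\le Cr^2.$$

By (4), for such $z$ and all $u>0$,

$$|b_u(z)|\le\frac{Cr}u+\sqrt{\frac{2\lambda}u},\qquad\nabla\!\cdot b_u(z)\le\frac Cu\Big(\lambda+\frac{r^2}h\Big).$$

For the second bound, write $\nabla\cdot b_u=\mathcal G_h\star(\nabla\cdot s_u^N)$ when $u\ge h$, and $\nabla\cdot b_u=(\Delta\mathcal G_h)\star f_u$ when $u\le h$.

Apply (16) to $w=q$ on $[t,\lambda^{-4}]$, with $\beta=b$, $\nu=\nabla\cdot b$ and $Z_t=x$. With probability at least $1/2$, the Brownian increments stay below $C\lambda^{-2}$. On that event, the displacement of $Z$ before it leaves $B(x,1/\lambda)$ is at most

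$$Cr\ell+C\lambda^{-3/2}+C\lambda^{-2}<1/\lambda,$$

so $Z$ never leaves this ball. By (17), $q_{\lambda^{-4}}\ge e^{-C\lambda^6}$ on the ball. Since $p_t\le C$, we obtain

$$\log\frac{p_t(x)}{q_t(x)}\le C_1\ell^6\Big(1+\frac{r(x)^2}h\Big)\quad\text{on }\Omega(x,r(x)), \tag{18}$$

for a constant $C_1\ge1$.

**Step 4: from Hellinger to KL.** We adapt the classical comparison of these two divergences under a bounded likelihood ratio [19]. Let $\Psi(p,q)=p\log(p/q)-p+q\ge0$, so that $D_{\rm KL}=\int\Psi$. Put $Q=2C_1\ell^6$ and $S=\{p_t\le e^Qq_t\}$.

The function $\phi(z)=\Psi(z^2,1)^{1/2}$ satisfies, for $z\ne1$,

$$\phi'(z)^2=\frac{4z^2\log^2z}{\Psi(z^2,1)}\le C(1+\log_+z).$$

Indeed, the ratio tends to $0$ at $0$, tends to $2$ at $1$, and is equivalent to $2\log z$ at infinity. So $\phi$ is $C\sqrt Q$-Lipschitz on $[0,e^{Q/2}]$, and it is increasing on $[1,\infty)$. It follows that $\phi(z)\le\phi(z')+C\sqrt Q|z-z'|$ for all $z\le e^{Q/2}$ and $z'\ge0$. By homogeneity, on $S$,

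$$\Psi(p_t,q_t)^{1/2}\le\Psi(q'_t,q_t)^{1/2}+C\sqrt Q\,\big|\sqrt{p_t}-\sqrt{q'_t}\big|.$$

Minkowski's inequality and (10) give

$$\Big(\mathbb E\int_S\Psi(p_t,q_t)\Big)^{1/2}\le\kappa_T^{1/2}+C\ell^3\big(\mathbb EH^2(p_t,q'_t)\big)^{1/2}. \tag{19}$$

On $S^c$ we have $\Psi(p_t,q_t)\le p_t\log(p_t/q_t)$. We split the expected integral over $S^c$ into three parts.

1. Suppose $|x|>\lambda$, or that $r(x)\le\ell^{-3}$ and $\Omega(x,r(x))$ fails. By (17), the contribution is a negligible multiple of $1/t$.
2. Suppose $|x|\le\lambda$ and $r(x)>\ell^{-3}$. Then $p_t\le Cp_*\le C\ell^{3k+2}/N$. By (17), the contribution is at most $C\ell^C/(Nt)$.
3. In the remaining case (18) applies, so $x\notin S$ forces $h<r(x)^2\le1$. The integrand is then at most
$$\frac{C\ell^6p_*r^2}h\le \frac{C\ell^8}N\big(h^{-1}+h^{-k/2}\big),$$
on a set of volume at most $C\lambda^k$.

Adding these to (19), and using (15) with $L\le\ell$ and $t\le h$, proves (6). $\square$

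### A.6 Proof of Theorem 3

(i) Itô's formula applied to $\tilde Y_v/(T-v)$ gives

$$\tilde Y_{T-t}=t\int_0^{T-t}\frac{\tilde m^N_{T-v}(\tilde Y_v)}{(T-v)^2}\,dv+t\Big(\frac{\tilde Y_0}T+\int_0^{T-t}\frac{d\bar B_v}{T-v}\Big).$$

The first term is $1-t/T$ times a point of the convex hull of the data. The second has law $\mathcal N(0,t\,\mathrm{Id})$.

Choose $z_N$ such that $\{x\cdot e_1>z_N\}$ has $p_*$-mass $1/N$. By Lemma 1(a), $z_N>0$. Let $A=\{x\cdot e_1>z_N+1/\lambda\}$. With probability $(1-1/N)^N\ge1/4$, every sample satisfies $x_i\cdot e_1\le z_N$, and then

$$q_t(A)\le e^{-1/(2t\lambda^2)}.$$

On the other hand, $p_*(x+e_1/\lambda)\ge cp_*(x)$ for $|x|\le\lambda$, and $\{|x|>\lambda\}$ has negligible mass. So $p_t(A)\ge\frac12p_*(A)\ge c/N$. Since $\Psi$ is nonnegative, convex and homogeneous, on the same event

$$D_{\rm KL}(p_t\|q_t)\ge\Psi(p_t(A),q_t(A))\ge\frac cN\Big(\frac1{2t\lambda^2}-2\lambda\Big)\ge\frac{c}{4Nt\lambda^2}.$$

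Taking expectations proves (i).

(ii) The upper bound is (6) with $h=N^{-2/(k+4)}$ and $\kappa_N\le C/N$. In view of (i), it remains to prove a lower bound of order $N^{-4/(k+4)}$. We use the standard hypercube construction.

Let $n=\lceil N^{1/(k+4)}\rceil$. Fix a nonzero $\psi\in C_c^\infty((0,1)^k)$ with zero integral and sufficiently small $C^2$ norm. The densities

$$p^\omega(x)=\mathcal G_1(x)+n^{-2}\sum_{j\in\{0,\dots,n-1\}^k}\omega_j\,\psi(nx-j),\qquad\omega_j\in\{0,1\},$$

belong to $\mathcal P_\Lambda$ for $\Lambda\ge\Lambda_0(k)$. The perturbations have disjoint supports, and each has $L^1$ norm $n^{-k-2}\|\psi\|_1$. If $\omega$ and $\omega'$ differ in one coordinate, then $H^2(p^\omega,p^{\omega'})\le C\|\psi\|_2^2/N$. So their $N$-fold products are within total variation distance $1/2$.

Assouad's lemma [20, Section 2.7] bounds the worst-case $L^1$ risk over such a family below by a constant times the sum of the $L^1$ norms of the perturbations. Every estimator $\hat q$ thus satisfies $\max_\omega\mathbb E\|\hat q-p^\omega\|_1\ge cn^{-2}$. If $t$ is at most a small multiple of $N^{-2/(k+4)}$, Lemma 1(d) gives $\max_\omega\mathbb EH(p_t^\omega,\hat q)\ge cn^{-2}$. We conclude with $D_{\rm KL}\ge H^2$ and Jensen's inequality. $\square$

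### A.7 Proof of Theorem 4

Here constants may also depend on $p_*$, on $\gamma$ and on the compact sets involved. Let $U_N=\frac12N^{2/k}\,\mathcal G_h\star\delta_1^2$. By (4), for all $u>0$,

$$
b_u=-\frac{N^{-2/k}}u\nabla U_N+\varepsilon_u,\qquad|\varepsilon_u|+|\nabla\!\cdot\varepsilon_u|\le\frac{C\lambda}h, \tag{20}
$$

where $\varepsilon_u=\nabla\mathcal G_h\star(f_u+\delta_1^2/2u)$.

**Lemma 3.** *For every closed ball $K$, $\|U_N-U\|_{C^2(K)}\to0$ in probability.*

*Proof.* Let $K'$ be the closed $1$-neighborhood of $K$. Set $\rho=\lambda^3N^{-1/k}$, $\bar\delta=\min(\delta_1,\rho)$ and $\bar U_N=\frac12N^{2/k}\mathcal G_h\star\bar\delta^2$. By Lemma 2 and a union bound, with probability tending to one, $M\le\lambda$ and $\bar\delta=\delta_1$ on $K'$. On that event, $\|U_N-\bar U_N\|_{C^2(K)}\to0$ by (8). It suffices to treat $\bar U_N$.

For the mean we follow the classical computation of nearest-neighbor moments. With $\pi_N(y,z)=\int_{|v|\le1}p_*(y+zN^{-1/k}v)\,dv$,

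$$\tfrac12N^{2/k}\,\mathbb E\bar\delta(y)^2=\int_0^{\lambda^3}z\Big(1-\frac{z^k\pi_N(y,z)}N\Big)^Ndz.$$

Uniformly in $z\le\lambda^3$, we have $\pi_N(\cdot,z)\to\omega_kp_*$ in $C^2(K')$. The $C^2(K')$ norm of the integrand is at most $Cz(1+z^{2k})e^{-cz^k}$. By dominated convergence, the integral converges in $C^2(K')$ to

$$\int_0^\infty ze^{-\omega_kp_*z^k}\,dz=U.$$

Its derivatives of order at most two are $\lesssim1$ on all of $\mathbb R^k$. So (8) gives $\mathbb E\bar U_N\to U$ in $C^2(K)$.

For the fluctuations, fix $x$ and $|\alpha|\le2$. Removing $x_i$ changes $\bar\delta^2$ by at most $\rho^2\mathbf 1_{B(x_i,\rho)}$. It therefore changes $\partial^\alpha\bar U_N(x)$ by at most $\chi(x_i)$, where

$$\chi(z)=\lambda^6\int_{B(z,\rho)}|\partial^\alpha\mathcal G_h(x-y)|\,dy,\qquad\|\chi\|_\infty\lesssim\frac1{Nh^{k/2+1}},\qquad\mathbb E\chi(x_1)\lesssim\frac1{Nh}.$$

The Doob martingale of $\partial^\alpha\bar U_N(x)$ has increments bounded by $2\|\chi\|_\infty$, and predictable quadratic variation bounded by $N\mathbb E\chi(x_1)^2$. Both are at most a deterministic $a_N\lesssim1/(Nh^{k/2+2})$. This decays polynomially in $N$ because $\gamma<2/(k+4)$.

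Freedman's inequality [21] bounds the probability of a deviation larger than $\eta$ by $2\exp(-\eta^2/(2a_N(1+\eta)))$. The derivatives of $\bar U_N$ of order at most three are bounded by a fixed power of $N$. A union bound over a net of $K$ of polynomial size completes the proof. $\square$

Along indices with $t_N\ge1/N$ we have $\theta_N\to0$, and both claims of the theorem follow from (7). So assume $t_N<1/N$. By (7) and Lemma 1(d),

$$\mathbb EH^2(p_*,q_{1/N})\to0. \tag{21}$$

**Sufficiency in (i).** Given $\eta>0$, choose $g\in C_c^\infty$ with $\|g^2-\sqrt{p_*}\|_2\le\eta$. By (20) and Lemma 3, with probability tending to one, $\|R_u\|_2\le C_g(\lambda/h+N^{-2/k}/u)$ for all $u$. Proposition 2 then gives

$$H(p_*,q_{t_N})\le2\eta+H(p_*,q_{1/N})+C_g\Big(\frac\lambda{Nh}+\theta_N\Big).$$

If $\theta_N\to0$, then $H(p_{t_N},q_{t_N})\to0$ in probability. Since $H$ is bounded, it also tends to zero in $L^2$.

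**Proof of (ii).** Change time by setting

$$u(\tau)=N^{-1}e^{-N^{2/k}\tau},\qquad y(\tau)=\tilde Y_{T-u(\tau)}.$$

The time $t_N$ corresponds to $\tau_N=\theta_N-\lambda N^{-2/k}$. By (20),

$$y(\tau)=y(0)-\int_0^\tau\nabla U_N(y(\tau'))\,d\tau'+\Xi(\tau),$$

where $\Xi$ collects the Brownian increments and the integral of $\varepsilon_u$. For $u\le1/N$ we have $\lambda u/h\le C\sqrt u$, because $\gamma<1/2$. Hence

$$
\mathbb E\sup_{\tau\le\tau_N}|\Xi(\tau)|\le \frac C{\sqrt N},\qquad\mathbb E\int_0^{\tau_N}|\Xi(\tau_N)-\Xi(\tau)|\,d\tau\le C\int_0^\infty\!\sqrt{u(\tau)}\,d\tau\to0. \tag{22}
$$

By (21), the variables $y(0)$ are tight. The flow $\Phi$ preserves the compact sublevel sets of $U$, and $\nabla U$ is locally Lipschitz. Apply Grönwall's inequality up to the first time $y$ is at distance $1$ from $\Phi_\tau(y(0))$. With Lemma 3 and (22), this gives, for each finite $\theta'$,

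$$\sup_{\tau\le\min(\tau_N,\theta')}|y(\tau)-\Phi_\tau(y(0))|\to0\quad\text{in probability}. \tag{23}$$

If $\theta_N\to\theta<\infty$, then (21) and (23) show that $\int\varphi\,q_{t_N}\to\int(\varphi\circ\Phi_\theta)\,p_*$ in probability for every bounded Lipschitz $\varphi$. This proves (ii).

**Necessity in (i).** Suppose that $\theta_N\to\theta\in(0,\infty]$ along a subsequence. We show that along it

$$\liminf\mathbb E\,p_*(y(\tau_N))\ge\int p_*(\Phi_{\min(\theta,1)}(x))\,p_*(x)\,dx>\int p_*^2. \tag{24}$$

This rules out Hellinger consistency, which would force $\mathbb E\,p_*(y(\tau_N))\to\int p_*^2$ because $p_*$ is bounded.

The strict inequality in (24) holds because $p_*$ increases strictly along the flow from every noncritical point. For finite $\theta$, the first inequality follows from (ii).

For $\theta=\infty$, set $\bar y(\tau)=y(\tau)+\Xi(\tau_N)-\Xi(\tau)$. Then $\bar y'=-\nabla U_N(y)$ and $\bar y(\tau_N)=y(\tau_N)$. Fix a level $A$, work on the event $\{U(y(0))\le A\}$, and let $K$ be a ball containing the $1$-neighborhood of $\{U\le A+1\}$. By Lemma 3 and (22), outside an event of vanishing probability, as long as $U(\bar y)\le A+1$ we have

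$$\frac d{d\tau}U_N(\bar y)=-\nabla U_N(\bar y)\cdot\nabla U_N(y)\le C_K|\bar y-y|.$$

Integrate from $\tau=1$, and use (22), (23) and Lemma 3. Uniformly up to the first time at which $U(\bar y)=A+1$,

$$U(\bar y(\tau))\le U(\Phi_1(y(0)))+o_{\mathbb P}(1)\le A+o_{\mathbb P}(1).$$

So the probability of reaching that level before $\tau_N$ tends to zero. Letting $A\to\infty$ gives $U(y(\tau_N))\le U(\Phi_1(y(0)))+o_{\mathbb P}(1)$. Finally, $p_*$ is a bounded, decreasing, Lipschitz function of $U$ on $[\inf U,\infty)$. With (21), this proves (24). $\square$
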